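\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\u{\mathbf u}\def\v{\mathbf v}\def\w{\mathbf w}
\def\e{\mathbf e}\def\g{\mathbf g}
\def\bxi{\boldsymbol\xi}\def\bpsi{\boldsymbol\psi}
\def\R{\mathbb R}\def\N{\mathbb N}\def\E{\mathbb E}
\def\HHH{\mathcal H}\def\LLL{\mathcal L}\def\GGG{\mathcal G}\def\NNN{\mathcal N}
\def\eps{\epsilon}\def\lmin{\lambda_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{\Large Smallest Eigenvalue of Random Kernel Matrices from Entropy Alone,\\ with Applications to Privacy}
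\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest eigenvalue of a kernel matrix governs the stability of a kernel method, and also how much the method reveals about its training labels. Sharp lower bounds on it have required data with special structure, such as independent coordinates or rotational symmetry. The standard general tool, the leave-one-out distance, loses a factor equal to the sample size $n$.

We show that this loss can be removed. Suppose that a random vector in a Hilbert space is, with high probability, at distance at least $\eta$ from any fixed $N$-dimensional subspace. Then the Gram matrix of $n$ independent copies has smallest eigenvalue at least $(1-n/N-o(1))\eta^2$. No moment, isotropy or concentration assumption is made, and Gaussian vectors attain the bound. We deduce lower bounds for polynomial and Gaussian kernel matrices that assume only that the data have entropy. For any distribution on $\{0,1\}^d$ with $s=\Omega(d)$ bits of min-entropy, the polynomial kernel matrix of fixed degree $p$ has smallest eigenvalue of order $d^p$ for all $n\le(1-\eps)\binom sp$. Both the order and the threshold are optimal.

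As an application, we show that releasing $(p+1)$-way marginals with $o(\sqrt n)$ noise violates attribute privacy for every such population, however its attributes are correlated. Earlier lower bounds of this strength assumed independent attributes. We also determine, up to a constant factor, the noise needed to protect typical labels when kernel ridge regression coefficients are released.
\end{abstract}

\section{Introduction}
A kernel method sees its data $\x_1,\dots,\x_n$ through the kernel matrix $K$, with entries $K_{ij}=\kappa(\x_i,\x_j)$. Interpolation, ridge regression and Gaussian process prediction all solve a linear system built from $K$, so their behavior depends on both ends of its spectrum. Kasiviswanathan and Rudelson~\cite{KR15} proposed a non-asymptotic theory of these matrices for random data. They bounded the largest eigenvalue for polynomial and Gaussian kernels, and they made a point of allowing the coordinates of a data point to be dependent, as the attributes of a real person are.

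In this paper, we treat the smallest eigenvalue $\lmin(K)$. The matrix $K$ is the Gram matrix of the feature vectors $\bxi_i=\phi(\x_i)$. These are independent, but little else can be said about them. Their covariance can be very far from isotropic. Also, each of them may carry only $d$ bits of randomness while $n$ is as large as $d^p$, which is too little for a union bound over a net of the unit sphere in $\R^n$. The usual way out is to show that each $\bxi_i$ is at distance at least $\eta$ from the span of the others. This gives $\tr K^{-1}\le n/\eta^2$, and hence only $\lmin(K)\ge\eta^2/n$.

Our main result (Theorem~\ref{thm:main}) removes the factor $n$ and identifies the exact constant. Suppose that the $\bxi_i$ are i.i.d., and that
\[
\Pr[\dist(\bxi_i,E)<\eta]\le e^{-h}\quad\text{for every subspace $E$ of dimension at most $N$.}
\]
If $h$ exceeds a power of $\log N$ that depends on $\eps$, then with high probability
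\begin{equation}\label{eqn:intro}
\lmin(K)\ \ge\ \Big(1-\frac nN-\eps\Big)\eta^2 .
\end{equation}
Nothing else is assumed. For standard Gaussian vectors and the best choice of $N$, the right side is the Bai--Yin limit~\cite{BY93}. Thus Gaussian vectors are asymptotically the worst case among all distributions with given $N$ and $\eta$. For independent vectors with different distributions and $N\ge4n$, we obtain the bound $\eta^2/4$.

The proof has two steps. An energy increment argument shows that, in a sample of size almost $N$, every polylogarithmic number of vectors is well conditioned modulo the span of all the others. We then delete vectors at random until $n$ remain, and show that each deletion lifts the bottom of the spectrum by about $\eta^2/N$ on average.

For the standard kernels, the hypothesis of~\eqref{eqn:intro} follows from entropy alone. For unit vectors in any dimension that give mass at most $\delta^s$ to each ball of radius $\delta$, the polynomial kernel matrix of degree $p$ satisfies $\lmin\ge(c\delta)^{2p}$ for $n\le(cs/p)^p$ (Theorem~\ref{thm:poly}). A bound for the Gaussian kernel follows (Theorem~\ref{thm:rbf}). For binary data with $s=\Omega(d)$ bits of min-entropy, we reach the optimal threshold $(1-\eps)\binom sp$ (Theorem~\ref{thm:binary}).

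\paragraph{Applications.} Consider a database in which individual $i$ has public attributes $\x_i$ and a sensitive bit $y_i$. A {\em reconstruction attack} recovers almost all the sensitive bits from noisy statistics. The basic example is the release of marginal tables, for which noise $o(\sqrt n)$ allows reconstruction when the public attributes are independent random bits~\cite{KRSU10,De12}. As observed in~\cite{KR15}, independence is essential to these analyses and is unrealistic. The attack in~\cite{KR15} avoids it by targeting a statistic, the coefficient vector of kernel ridge regression, for which only the largest eigenvalue matters.

We remove the assumption for marginal tables themselves. If the public attributes have $s=\Omega(d)$ bits of min-entropy and $n\le(1-\eps)\binom sp$, then releasing $(p+1)$-way marginals with $o(\sqrt n)$ noise allows efficient reconstruction (Proposition~\ref{prop:attack}). We also return to the coefficients of polynomial kernel ridge regression, where noise $o(1/(d^pn+\lambda))$ was shown in~\cite{KR15} to be insufficient. In our setting and for typical labels, the true threshold is $\Theta(1/(d^p+\lambda))$ (Proposition~\ref{prop:krr}).

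\subsection{Comparison with Related Work}
Bounding the smallest singular value through distances to subspaces is standard~\cite{RV08,RV09}. For matrices with independent entries, bounds of the right order come from combining it with nets, and they extend to entries without moments~\cite{T16}. For dependent coordinates, there is a general theory of the {\em sample covariance} matrix $\sum_i\bxi_i\bxi_i^\top$ when $n$ exceeds the dimension. It includes the small-ball method~\cite{KM15} and the barrier method~\cite{SV13,CT18}. Kernel matrices are in the opposite regime, where the dimension exceeds $n$ and is often infinite. The bounds that we know of in this regime either lose a power of $n$, or rely on conditions such as isotropy, incoherence or hypercontractivity~\cite{V12,MMM22}. Theorem~\ref{thm:main} can be viewed as a small-ball method for this regime.

For tensor products of vectors with independent coordinates, the smallest singular value was estimated up to logarithmic factors in~\cite{KRSU10} and up to iterated logarithms in~\cite{R12}. Vershynin~\cite{V20} reached $n=(1-\eps)d^p$ with the leave-one-out loss. Kogan \emph{et al.}~\cite{KNH24} found the limiting spectral edges for i.i.d.\ coordinates, and Luh~\cite{L26} proved linear independence at the exact threshold for the uniform distribution on the cube. Kaushik \emph{et al.}~\cite{KRM25} give operator norm approximations of kernel matrices, with applications to spherical, hypercube and anisotropic Gaussian data. Work in smoothed analysis~\cite{BCMV14,ADM18,BE24} covers perturbations of arbitrary points, with inverse polynomial bounds. To our knowledge, no bound of the right order was known under an entropy assumption alone.

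Several of our tools have antecedents. Lemma~\ref{lem:few} uses an energy increment of the kind found in regularity lemmas~\cite{FK99}. Lemma~\ref{lem:delete} is a form of restricted invertibility~\cite{BT87} for uniformly random subsets. Its proof uses a moving barrier as in~\cite{BSS12,SV13}, but removes vectors instead of adding them. Part c) of Theorem~\ref{thm:main} applies the usual matrix Chernoff analysis of uniform sampling~\cite{CLM15} to a dual basis. Lemma~\ref{lem:cover} is a variant of the covering theorem of Diakonikolas and Kane~\cite{DK20} for near-zero sets of polynomials; we prove the form that we need. Lemma~\ref{lem:cube} is a robust version of rank bounds for large subsets of the cube~\cite{BHL12,ASW15}, and its proof adapts order shattering~\cite{ARS02}. The least squares attack is due to earlier work~\cite{DN03,DY08,KRSU10}.

\section{Preliminaries}
\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $d_H$ for the Hamming distance. Throughout, $\HHH$ is a separable real Hilbert space, and $P_E^\perp$ is the projection onto the orthogonal complement of a subspace $E$. For a symmetric matrix $M$, $M_S$ is the principal submatrix on $S$. The symbol $\preceq$ is the semidefinite order, and a scalar in a matrix inequality stands for a multiple of the identity. A vector is $m$-sparse if it has at most $m$ nonzero coordinates. We put
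\[
\|\z\|_{(m)}=\max_{|T|\le m}\|\z_T\|=\max\{\langle\v,\z\rangle:\ \v\text{ is an $m$-sparse unit vector}\},
\]
where $\z_T$ is the restriction of $\z$ to $T$. The letters $c,C$, with or without subscripts, denote positive constants. They are absolute unless a dependence is stated.

\subsection{Background on Kernel Methods}
A kernel is a function $\kappa(\x,\x')=\langle\phi(\x),\phi(\x')\rangle$, where the feature map $\phi$ takes values in $\HHH$. The kernel matrix satisfies $\z^\top K\z=\|\sum_iz_i\phi(\x_i)\|^2$. We consider three kernels.
\begin{enumerate}
\item[{\bf(1)}] {\bf Polynomial Kernel}: $(a\langle\x,\x'\rangle+b)^p$, with $a>0$, $b\ge0$ and $p\in\N$. By the binomial theorem, its matrix dominates $a^p$ times that of $\langle\x,\x'\rangle^p$, whose feature map is $\x^{\otimes p}$.
\item[{\bf(2)}] {\bf Conjunction Kernel}: $\binom{\langle\x,\x'\rangle}{p}$ on $\{0,1\}^d$. Its feature map is $\phi_p(\x)=(x_S)_{|S|=p}$, where $x_S=\prod_{j\in S}x_j$. These features are among the coordinates of $\x^{\otimes p}$, so its matrix is dominated by that of $\langle\x,\x'\rangle^p$.
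\item[{\bf(3)}] {\bf Gaussian Kernel}: $\exp(-a\|\x-\x'\|^2)$, with $a>0$. Its feature vectors have unit length.
\end{enumerate}

\subsection{Background on Small-Ball Probabilities and Concentration}
The concentration function of a random vector $\x$ is $\LLL(\x,r)=\sup_\w\Pr[\|\x-\w\|\le r]$. A distribution on $\{0,1\}^d$ has {\em min-entropy} at least $s$ if it gives each point probability at most $2^{-s}$.

\begin{definition}[Evasive Random Vector]
A random vector $\bxi\in\HHH$ is $(N,\eta,h)$-evasive if $\Pr[\dist(\bxi,E)<\eta]\le e^{-h}$ for every linear subspace $E$ of dimension at most $N$.
\end{definition}

Mixtures of $(N,\eta,h)$-evasive distributions are $(N,\eta,h)$-evasive. If $\bxi$ is $(N,\eta,h)$-evasive and $V$ is a fixed subspace of dimension at most $k$, then $P_V^\perp\bxi$ is $(N-k,\eta,h)$-evasive, because $\dist(P_V^\perp\bxi,E)\ge\dist(\bxi,V+E)$.

We need the following form of Tropp's matrix Chernoff inequality. Here $\E_l$ denotes expectation conditional on the history before step $l$.

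\begin{claim}[\cite{T11}]\label{claim:chernoff}
Let $J_0,J_1,\dots$ be an adapted sequence of $D\times D$ matrices with $0\preceq J_l\preceq B$. Let $\eps\in(0,1)$ and $\theta>0$. With probability at least $1-De^{-\theta}$, for all $k$,
\[
\sum_{l<k}J_l\ \succeq\ (1-\eps)\sum_{l<k}\E_lJ_l-\frac{B\theta}{\eps}.
\]
\end{claim}
\begin{proof}
Since $e^{-x}\le1-(1-\eps)x$ on $[0,\eps]$ and $\log x\le x-1$, we have $\log\E_le^{-\eps J_l/B}\preceq-(1-\eps)\frac\eps B\E_lJ_l$. Lieb's theorem gives $\E\tr e^{H+Y}\le\tr\exp(H+\log\E e^Y)$ for symmetric $H$ and $Y$ with $H$ fixed~\cite{T11}. Hence $\tr\exp\big(\frac\eps B\sum_{l<k}((1-\eps)\E_lJ_l-J_l)\big)$ is a positive supermartingale that starts at $D$. The probability that it ever exceeds $e^\theta$ is at most $De^{-\theta}$.
\end{proof}

\begin{claim}[Sudakov Minoration and Hypercontractivity, see~\cite{LT91,J97}]\label{claim:gauss}
Let $\g$ be a standard Gaussian vector in $\R^d$. If the points of a finite set $T\subset\R^d$ are at mutual distance at least $\rho$, then $\E\max_{\x\in T}\langle\x,\g\rangle\ge c\rho\sqrt{\log|T|}$. If $f$ is a real or complex polynomial of degree at most $p$ and $q\ge2$, then $\|f(\g)\|_{L_q}\le q^{p/2}\|f(\g)\|_{L_2}$.
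\end{claim}

We also use the fact that the unit sphere of $\R^m$ has a $\rho$-net of size at most $(1+2/\rho)^m$~\cite{V12}.

\section{Smallest Eigenvalue of Random Kernel Matrices}
We first prove the general bound, and then verify its hypothesis for each kernel. The first lemma handles a very small number of vectors. Their lengths may be enormous, so we work with dual vectors, whose lengths are the reciprocals of distances.

\begin{lemma}\label{lem:few}
Let $\bxi_1,\dots,\bxi_m$ be independent and $(2m^3,1,h)$-evasive. With probability at least $1-2m^3e^{-h/(2m^2)}$, their Gram matrix has smallest eigenvalue at least $1-2/\sqrt m$.
\end{lemma}
\begin{proof}
Put $L=m^2$ and $\tau=e^{-h/(2L)}$. Define the energy $\omega(\bxi,E)=\min\{1,\dist(\bxi,E)^{-2}\}$. Fix $j$, and let $\mu$ be the law of $\bxi_j$.

We build a deterministic tree whose nodes are pairs $(A,E)$ of a Borel set and a subspace. The root is $(\HHH,\{0\})$. To process a node $(A,E)$, start with $A^\circ=A$. As long as there is a subspace $F$ of dimension at most $2m$ for which
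\[
A'=\{\bxi\in A^\circ:\ \omega(\bxi,E+F)>\omega(\bxi,E)+1/L\}
\]
has $\mu(A')\ge\tau\mu(A)$, create the child $(A',E+F)$ and remove $A'$ from $A^\circ$.

Each node has at most $1/\tau$ children. The energy exceeds $k/L$ on a node of depth $k\ge1$, so the depth is at most $L-1$. Hence there are at most $L\tau^{-L}=Le^{h/2}$ nodes, and their subspaces have dimension at most $2m(L-1)$. The final sets $A^\circ$ partition $\HHH$. Let $E_j$ be the subspace of the node with $\bxi_j\in A^\circ$. For every fixed $F$ of dimension at most $2m$, we claim that with probability at least $1-2L\tau$,
\begin{equation}\label{eqn:stable}
\dist(\bxi_j,E_j+F)\ge1\qquad\text{and}\qquad\omega(\bxi_j,E_j+F)\le\omega(\bxi_j,E_j)+1/L .
\end{equation}
By a union bound over the nodes, the first inequality fails with probability at most $Le^{h/2}e^{-h}\le L\tau$. By the stopping rule, the second fails with probability at most $\tau\sum_{(A,E)}\mu(A)\le L\tau$, since nodes of equal depth are disjoint.

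Let $\bpsi_j=P_{E_j}^\perp\bxi_j/\dist(\bxi_j,E_j)^2$, or $\bpsi_j=0$ if this distance is zero. This is a function of $\bxi_j$ alone. Therefore $F_j=\spn\{\bxi_i,\bpsi_i:i\ne j\}$ is independent of $\bxi_j$. With probability at least $1-2mL\tau$, \eqref{eqn:stable} holds with $F=F_j$ for every $j$. On this event, put
\[
\tilde\bpsi_j=P_{E_j+F_j}^\perp\bxi_j\big/\dist(\bxi_j,E_j+F_j)^2 .
\]
Then $\tilde\bpsi_j$ is orthogonal to $\bxi_i$ and $\bpsi_i$ for $i\ne j$. Also $\langle\tilde\bpsi_j,\bxi_j\rangle=1$, and $\langle\tilde\bpsi_j,\bpsi_j\rangle=\|\bpsi_j\|^2\le1$ because $\tilde\bpsi_j\perp E_j$. The last identity and~\eqref{eqn:stable} give
\[
\|\tilde\bpsi_j-\bpsi_j\|^2=\|\tilde\bpsi_j\|^2-\|\bpsi_j\|^2\le1/L .
\]
Let $\Xi,\Psi,\tilde\Psi:\R^m\to\HHH$ have columns $\bxi_j,\bpsi_j,\tilde\bpsi_j$. The matrix $\tilde\Psi^\top\Psi$ is diagonal with norm at most $1$, and $\|\tilde\Psi-\Psi\|\le\sqrt{m/L}=m^{-1/2}$. Thus $\|\tilde\Psi\|^2\le1+m^{-1/2}\|\tilde\Psi\|$, which gives $\|\tilde\Psi\|\le1+m^{-1/2}$. Finally, $\tilde\Psi^\top\Xi$ is the identity, so $\|\z\|\le(1+m^{-1/2})\|\Xi\z\|$ for all $\z$.
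\end{proof}

The next lemma concerns a deterministic matrix $A$. Its hypothesis allows eigenvalues close to zero, provided that the eigenvectors are spread out. We show that random deletion lifts all of them at once.

\begin{lemma}\label{lem:delete}
For every $\eps>0$ there is $C_1=C_1(\eps)$ with the following property. Let $t\ge\max\{2,\log N\}$ and $t^{C_1}\le m\le N$. Let $A$ be a symmetric $N\times N$ matrix such that $\z^\top A\z\ge\|\z\|_{(m)}^2$ for all $\z\in\R^N$. If $S$ is a uniformly random $n$-element subset of $[N]$, then
\[
\Pr\big[\lmin(A_S)<1-n/N-\eps\big]\le e^{-t}.
\]
\end{lemma}
\begin{proof}
It is enough to prove this for $\eps\le1/100$, with $12\eps$ in place of $\eps$. Set
\[
\Lambda=t/\eps^3,\qquad R=\lceil4/\eps^2\rceil,\qquad q=\lceil(R+3)t\Lambda^2/\eps^2\rceil,\qquad m_r=q^{R-r}\quad(0\le r\le R).
\]
Choose $C_1$ so that $t^{C_1}\ge q^R$ for all $t\ge2$. Then $N\ge m\ge m_0\ge q$. We prove the bound with $10\eps$ for $n\ge\eps N$. Smaller $n$ reduce to $n=\lceil\eps N\rceil$, since passing to a principal submatrix does not decrease $\lmin$. For $0\le k\le N-n$, put
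\[
g_k=\frac{(1+3\eps)N}{N-k}\in[1,2/\eps],\qquad\Delta'=\frac{1-\eps}{(1+3\eps)N},\qquad\Delta=(1-\eps)\Delta' .
\]

{\em The process.} We delete one index at a time. After each deletion we lower all eigenvalues by $\Delta$, stopping them at the floor $1/\Lambda$. The aim is to show that the floor has little effect in total. Formally, let $S_0=[N]$ and $M_0=A+1/\Lambda$. Given $S_k$ and $M_k$, choose $i_k\in S_k$ uniformly, and set
\[
S_{k+1}=S_k\setminus\{i_k\},\qquad M_{k+1}=f\big((M_k)_{S_{k+1}}\big),\qquad\text{where }f(x)=\max\{x-\Delta,1/\Lambda\}
\]
is applied to the eigenvalues. We may take $S=S_{N-n}$. Let $G_k$ be $M_k^{-1}$ padded with zeros to size $N\times N$, so that $0\preceq G_k\preceq\Lambda$. By the Schur complement formula, the padded inverse of $(M_k)_{S_{k+1}}$ is $G_k-J_k$, where
\[
J_k=\frac{G_k\e_{i_k}\e_{i_k}^\top G_k}{(G_k)_{i_ki_k}},\qquad0\preceq J_k\preceq\Lambda,
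\]
and $\e_i$ are the coordinate vectors. For $x\ge1/\Lambda$, we have
\[
x-\Delta\le f(x)\le x-\Delta+\frac{\Delta}{\Lambda^2f(x)^2},\qquad\frac1{f(x)}\le\frac1x+\frac{\Delta}{f(x)^2}.
\]
Applying these three inequalities at each step and summing gives
\begin{align}
M_k&\succeq(M_j)_{S_k}-(k-j)\Delta\qquad(j\le k),\label{eqn:stale}\\
M_k&\preceq A_{S_k}+\frac1\Lambda-k\Delta+\frac{\Delta}{\Lambda^2}\Big(\sum_{l=1}^kG_l^2\Big)_{S_k},\label{eqn:floor}\\
G_k&\preceq G_0+\eps+\sum_{l<k}(\Delta G_l^2-J_l).\label{eqn:drift}
\end{align}
In~\eqref{eqn:drift} we used $\Delta G_k^2\preceq\Lambda^2/N\le\eps$.

{\em The good event.} For $1\le r\le R$, let $\NNN_r$ be an $\eps/(2\Lambda)$-net in the set of $m_r$-sparse unit vectors, with
\[
|\NNN_r|\le\big(N(1+4\Lambda/\eps)\big)^{m_r}\le N^{2m_r}\le e^{2tm_r}.
\]
Put $\tau_r=\Lambda^2/m_{r-1}$. For each $\v\in\NNN_r$, apply Claim~\ref{claim:chernoff} to the scalars $\min\{\v^\top J_l\v,\tau_r\}$, with $\theta=(R+3)tm_r$. By the choice of $q$, the error $\tau_r\theta/\eps$ is at most $\eps$. Apply the claim also to the matrices $J_l$, with $\theta=3t$. Except with probability $Re^{-(R+1)t}+Ne^{-3t}\le e^{-t}$, we obtain for all $k$, $r$ and $\v\in\NNN_r$,
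\begin{align}
\sum_{l<k}\v^\top J_l\v&\ge(1-\eps)\sum_{l<k}\E_l\min\{\v^\top J_l\v,\tau_r\}-\eps,\label{eqn:scalar}\\
\sum_{l<k}J_l&\succeq(1-\eps)\sum_{l<k}\E_lJ_l-3t\Lambda/\eps.\label{eqn:matrix}
\end{align}
We work on this event from now on.

{\em Sparse vectors.} Divide time into rounds of length $\nu=\lfloor\eps^2N/2\rfloor$, and let $r(k)=\lceil k/\nu\rceil\le R$. We prove by induction on $k\le N-n$ that
\begin{equation}\label{eqn:invariant}
\v^\top G_k\v\le g_k\quad\text{for every $m_{r(k)}$-sparse unit vector $\v$.}
\end{equation}
For $k=0$, let $\v$ be any $m$-sparse unit vector, and let $\z=G_0\v$. Then
\[
\v^\top G_0\v=\langle\v,\z\rangle\le\|\z\|_{(m)}\le(\z^\top M_0\z)^{1/2}=(\v^\top G_0\v)^{1/2},
\]
so $\v^\top G_0\v\le1$.

Now let $k\ge1$, $r=r(k)$ and $\v\in\NNN_r$. Fix $l<k$, and put $\z=G_l\v$, which is supported on $S_l$. We bound the largest coordinates of $\z$ using an earlier round, when~\eqref{eqn:invariant} held for larger supports. Let $j=\min\{l,(r-1)\nu\}$, so that $r(j)\le r-1$ and $l-j\le\nu$. By Cauchy--Schwarz, $\langle\w,\z\rangle^2\le(\w^\top G_j\w)(\z^\top M_j\z)$ for all $\w$. Hence~\eqref{eqn:invariant} at time $j$ and~\eqref{eqn:stale} give
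\[
\|\z\|_{(m_{r-1})}^2\le g_j\,\z^\top M_j\z\le g_j\big(\z^\top M_l\z+\nu\Delta\|\z\|^2\big)\le g_l^2+\eps\|\z\|^2 .
\]
The last step uses $\z^\top M_l\z=\v^\top G_l\v\le g_l$ and $g_j\nu\Delta\le\eps$. Since $\|\z\|\le\Lambda$, at most $m_{r-1}$ coordinates have $z_i^2>\tau_r$. Also $(G_l)_{ii}\le g_l$ by~\eqref{eqn:invariant}. Therefore
\begin{align*}
(1-\eps)\E_l\min\{\v^\top J_l\v,\tau_r\}&\ge\frac{1-\eps}{(N-l)g_l}\sum_i\min\{z_i^2,\tau_r\}\\
&\ge\Delta'\big(\|\z\|^2-\|\z\|_{(m_{r-1})}^2\big)\ \ge\ \Delta\,\v^\top G_l^2\v-\Delta'g_l^2 .
\end{align*}
Insert this in~\eqref{eqn:scalar} and~\eqref{eqn:drift}. As $\Delta'g_l^2\le(1+3\eps)N/(N-l)^2\le g_{l+1}-g_l$, we get
\[
\v^\top G_k\v\le1+2\eps+\sum_{l<k}\Delta'g_l^2\le1+2\eps+g_k-g_0=g_k-\eps .
\]
Passing from the net to all $m_r$-sparse unit vectors costs at most $2\Lambda\cdot\eps/(2\Lambda)=\eps$. This proves~\eqref{eqn:invariant}.

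{\em The effect of the floor.} Let $k=N-n$. By~\eqref{eqn:invariant}, the diagonal entries of $G_l$ are at most $g_l$, so $(1-\eps)\E_lJ_l\succeq\Delta'G_l^2$. Combining~\eqref{eqn:drift} and~\eqref{eqn:matrix} with $G_k\succeq0$ gives
\[
\eps\Delta'\sum_{l<k}G_l^2\preceq\Lambda+\eps+3t\Lambda/\eps\le4t\Lambda/\eps .
\]
Hence $\Delta\sum_{l=1}^kG_l^2\preceq5t\Lambda/\eps^2=5\eps\Lambda^2$. Since $M_k\succeq1/\Lambda$, inequality~\eqref{eqn:floor} yields
\[
A_S\succeq k\Delta-5\eps\ge1-n/N-10\eps.\qedhere
\]
\end{proof}

We can now prove the main theorem. Part a) is the sharp bound. Part b) allows different distributions. Part c) loses a logarithmic factor, but only needs $h$ of order $\log n$.

\begin{theorem}\label{thm:main}
Let $\bxi_1,\dots,\bxi_n$ be independent $(N,\eta,h)$-evasive random vectors in $\HHH$, and let $K_{ij}=\langle\bxi_i,\bxi_j\rangle$.
\begin{enumerate}
\item[a)] For every $\eps>0$ there is $C=C(\eps)$ such that the following holds. If the $\bxi_i$ are identically distributed, $t\ge\max\{2,\log N\}$ and $t^C\le\min\{h,N\}$, then
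\[
\Pr\Big[\lmin(K)<\Big(1-\frac nN-\eps\Big)\eta^2\Big]\le e^{-t}.
\]
\item[b)] There is an absolute constant $C_0$ such that if $N\ge4n$, $t\ge\max\{2,\log N\}$ and $t^{C_0}\le\min\{h,N\}$, then $\Pr[\lmin(K)<\eta^2/4]\le8e^{-t}$.
\item[c)] If $N\ge4n$ and $t\ge\log(2n)$, then $\Pr[\lmin(K)<\eta^2/(32t)]\le8e^{-t}+16ne^{-h}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling, assume that $\eta=1$.

Proof of Part a): It is enough to obtain the bound with $4\eps$, for $\eps<1/4$. Let $m=\lceil(2t)^{C_1(\eps)}+\eps^{-2}\rceil$ and $N'=N-2m^3$. If $C$ is large enough, then
\[
2m^3\le\eps N\qquad\text{and}\qquad N^m\cdot2m^3e^{-h/(2m^2)}\le e^{-2t}.
\]
We may assume that $n\le N'$, as otherwise there is nothing to prove. Extend the sample to $N'$ independent copies, with Gram matrix $K'$. Fix $T\subset[N']$ of size $m$, and condition on $V=\spn\{\bxi_i:i\notin T\}$. The vectors $P_V^\perp\bxi_i$, $i\in T$, are independent and $(2m^3,1,h)$-evasive. By Lemma~\ref{lem:few} and a union bound, with probability at least $1-e^{-2t}$ we have, for all such $T$ and all $\z\in\R^{N'}$,
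\[
\z^\top K'\z\ge\Big\|\sum_{i\in T}z_iP_V^\perp\bxi_i\Big\|^2\ge(1-2\eps)\|\z_T\|^2 .
\]
Apply Lemma~\ref{lem:delete} to $K'/(1-2\eps)$, with $2t$ in place of $t$. For an independent random $n$-element set $S$, with probability at least $1-2e^{-2t}\ge1-e^{-t}$,
\[
\lmin(K'_S)\ge(1-2\eps)(1-n/N'-\eps)\ge1-n/N-4\eps .
\]
The matrix $K'_S$ has the same distribution as $K$.

Proof of Parts b) and c): We first treat $n$ i.i.d.\ vectors that are $(N-n,1,h)$-evasive, where $N-n\ge3n$. We claim that their Gram matrix has $\lmin\ge\sigma$ except with probability $\pi$, where
\[
(\sigma,\pi)=(1/2,\ e^{-t})\ \text{ in case b)},\qquad(\sigma,\pi)=\big(1/(16t),\ e^{-t}+2ne^{-h}\big)\ \text{ in case c)}.
\]
Case b) is Part a) with $\eps=1/6$ and $C_0=C(1/6)+1$. For case c), draw $2n$ copies. Except with probability $2ne^{-h}$, each is at distance at least $1$ from the span of the others. The dual basis $\w_1,\dots,\w_{2n}$ in their span then has $\|\w_i\|\le1$. Split the indices into pairs, and delete one index from each pair at random. By Claim~\ref{claim:chernoff} with $\eps=1/2$ and $\theta=2t$, except with probability $e^{-t}$,
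\[
\sum_{i\text{ deleted}}\w_i\w_i^\top\succeq\frac14\sum_{i=1}^{2n}\w_i\w_i^\top-4t .
\]
Let $\v$ be a combination of the surviving vectors with coefficient vector $\z$. Evaluating both sides at $\v$ gives $0\ge\|\z\|^2/4-4t\|\v\|^2$, as claimed.

We now return to the given vectors. Let $\bxi'_1,\dots,\bxi'_n$ be an independent copy of the sample, and let $V$ be its span. Choose independent uniform indices $I_1,\dots,I_n\in[n]$, and let $S=\{I_1,\dots,I_n\}$. Form a sequence whose $k$th term is $\bxi_{I_k}$ if $I_k$ has not appeared before, and is a fresh copy of $\bxi_{I_k}$ otherwise. Its terms are i.i.d., and given $V$, their images under $P_V^\perp$ are $(N-n,1,h)$-evasive. So, except with probability $\pi$, for all $\z$,
\[
\Big\|\sum_{i\in S}z_i\bxi_i+\sum_{i\notin S}z_i\bxi'_i\Big\|^2\ge\Big\|\sum_{i\in S}z_iP_V^\perp\bxi_i\Big\|^2\ge\sigma\|\z_S\|^2 .
\]
Given $S$, the vectors on the left have the same law as the original sample. Hence the event
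\[
\mathcal E=\{\z^\top K\z\ge\sigma\|\z_S\|^2\text{ for all }\z\}
\]
has probability at least $1-\pi$, with $S$ independent of $K$. By Markov's inequality, $\Pr[\mathcal E\mid K]\ge7/8$ except with probability $8\pi$. Since $\Pr[i\in S]\ge1-1/e>5/8$, for such $K$ we get
\[
\z^\top K\z\ge\sigma\sum_iz_i^2\Pr[\mathcal E,\ i\in S\mid K]\ge\frac\sigma2\|\z\|^2\quad\text{for all }\z.\qedhere
\]
\end{proof}

\begin{remark}
The factor $1-n/N$ cannot be improved for any fixed ratio $n/N\in(0,1)$. Let the $\bxi_i$ be standard Gaussian in dimension $D=\lceil N^2/n\rceil$. By the lower tail of the $\chi^2$ distribution, they are $(N,\eta,\sqrt N)$-evasive with $\eta^2=(1-o(1))(D-N)$. By the Bai--Yin theorem~\cite{BY93},
\[
\lmin(K)=(1+o(1))(\sqrt D-\sqrt n)^2=(1+o(1))(1-n/N)\eta^2 .
\]
It is necessary that $h$ be at least of order $\log n$, since $\bxi_i$ may vanish with probability about $e^{-h}$. We do not know whether $h\ge C(\eps)\log N$ suffices in Part a).
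\end{remark}

\paragraph{Polynomial Kernel.} We show that tensor powers are evasive as soon as the underlying vector is not concentrated on a small ball. The reason is that the unit vectors whose powers are close to a given subspace can be covered by few balls.

\begin{lemma}\label{lem:cover}
There is $c_1\in(0,1/3]$ with the following property. Let $\delta\in(0,1/2]$, and let $\u\in\HHH$ be a random unit vector with $\LLL(\u,\delta)\le\delta^s$. If $1\le N\le(c_1s/p)^p$, then $\u^{\otimes p}$ is $(N,(c_1\delta)^p,s/3)$-evasive.
\end{lemma}
\begin{proof}
We first work at a single scale. Let $T$ be a finite $1/4$-separated subset of the unit ball. Suppose that $\dist(\x^{\otimes p},E)\le c_2^p$ for all $\x\in T$, where $\dim E\le N$. We claim that, for suitable $c_2$ and $C$,
\begin{equation}\label{eqn:pack}
L:=\log|T|\le CpN^{1/p}=:L_0 .
\end{equation}
We may assume that $L\ge2p$. After projecting $E$, we may also assume that $E\subset V^{\otimes p}$, where $V=\spn T$. Let $\g=(\g_1+i\g_2)/\sqrt2$, with $\g_1,\g_2$ independent standard Gaussian vectors in $V$. For $\w\in V^{\otimes p}$, let $f_\w=\langle\w,\g^{\otimes p}\rangle$, with the bilinear pairing. The monomials $\g^\alpha$ are orthogonal and $\E|\g^\alpha|^2=\alpha!$. So $\E|f_\w|^2$ is $p!$ times the squared norm of the symmetrization of $\w$, and is at most $p^p\|\w\|^2$.

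Decompose $\x^{\otimes p}=\v_\x+\w_\x$ with $\v_\x\in E$ and $\w_\x\perp E$. Expanding in an orthonormal basis of $E$ gives $\E\max_{\x\in T}|f_{\v_\x}|\le\sqrt{p^pN}$. Hypercontractivity with $q=L/p$ gives
\[
\E\max_{\x\in T}|f_{\w_\x}|\le|T|^{1/q}q^{p/2}p^{p/2}c_2^p=(ec_2\sqrt L)^p .
\]
On the other hand, Sudakov minoration and Jensen's inequality give $\E\max_{\x\in T}|\langle\x,\g\rangle|^p\ge(c_3\sqrt L)^p$. With $c_2=c_3/(2e)$, we conclude that $(c_3\sqrt L)^p\le2\sqrt{p^pN}$. This proves~\eqref{eqn:pack}.

Now fix $E$ with $\dim E\le N$. Let $Z$ be the set of unit vectors $\x$ with $\dist(\x^{\otimes p},E)<(c_2\delta)^p$. Let $\w\in Z$ and $\delta\le r\le2$, and let $T$ be a finite $r/2$-separated set of points of $Z$ within distance $r$ of $\w$. We claim that $|T|\le e^{L_0}$. For $r\ge1/2$, this is~\eqref{eqn:pack}. For $r<1/2$ and $\x,\x'\in T$,
\[
|\langle\x-\x',\w\rangle|=\tfrac12\big|\,\|\x-\w\|^2-\|\x'-\w\|^2\big|\le r\|\x-\x'\|\le\tfrac12\|\x-\x'\| .
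\]
So the map $Q=r^{-1}P_{\spn\w}^\perp$ sends $T$ bijectively to a $1/4$-separated subset of the unit ball. Moreover, $\dist((Q\x)^{\otimes p},Q^{\otimes p}E)\le(c_2\delta/r)^p\le c_2^p$, and~\eqref{eqn:pack} applies again.

Thus the part of $Z$ in a ball of radius $r$ centered in $Z$ is covered by $e^{L_0}$ balls of radius $r/2$ centered in $Z$. Start from $r=2$ and halve at most $3\log_2(1/\delta)$ times. This covers $Z$ by $\delta^{-5L_0}$ balls of radius $\delta$. If $c_1\le c_2$ is small enough, then $5L_0\le s/2$, and $\Pr[\u\in Z]\le\delta^{s/2}\le e^{-s/3}$.
\end{proof}

\begin{theorem}\label{thm:poly}
There are absolute constants $c,C$ such that the following holds for all $p\in\N$ and $\delta\in(0,1/2]$. Let $\u_1,\dots,\u_n$ be independent random unit vectors in $\HHH$ with $\LLL(\u_i,\delta)\le\delta^s$, and let $K_{ij}=\langle\u_i,\u_j\rangle^p$. If $n\le(cs/p)^p$, then
\[
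\Pr\big[\lmin(K)<(c\delta)^{2p}\big]\le C\exp(-s^c).
\]
\end{theorem}
\begin{proof}
We may assume that $s$ is large. Take $c\le c_1/8$, $N=\lfloor(c_1s/p)^p\rfloor$ and $\eta=(c_1\delta)^p$. Since $n\ge1$, we have $c_1s/p\ge8$. Hence $N\ge4n$ and $N\ge c_1s/2$. By Lemma~\ref{lem:cover}, the vectors $\u_i^{\otimes p}$ are $(N,\eta,s/3)$-evasive.

Let $t=(c_1s/2)^{1/C_0}$. If $\log N\le t$, the result follows from Part b) of Theorem~\ref{thm:main}. Otherwise $p\log s\ge\log N>t$, which forces $2^p\ge s$. Since $\log(2n)\le1+cs\le s/6$, we can use Part c) with $s/6$ in place of $t$. Except with probability $16e^{-s/6}$, it gives $\lmin(K)\ge\eta^2/(6s)\ge(c_1\delta/4)^{2p}$.
\end{proof}

\begin{remark}
The range of $n$ is optimal up to the value of $c$. The uniform distribution on the sphere of $\R^{s+1}$ satisfies the hypothesis, and there $K$ has rank at most $\binom{s+p}p\le(2es/p)^p$ for $p\le s$.

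The theorem applies to unnormalized data through $\u_i=\x_i/\|\x_i\|$. For instance, let $\x_i\in\R^d$ be subgaussian as in~\cite{KR15}, with $\|\x_i\|=\Omega(\sqrt d)$ almost surely. Two unit vectors in a ball of radius $1/2$ have inner product at least $1/2$, so $\LLL(\u_i,1/2)\le2e^{-\Omega(d)}$. The matrix of $(a\langle\x,\x'\rangle+b)^p$ then has $\lmin\ge(c'ad)^p$ for $n\le(c'd/p)^p$ with high probability, where $c'$ depends on the constants in these two assumptions.
\end{remark}

\paragraph{Binary Data.} On the cube, we can identify the leading constant in the sample size. The idea is that the chain rule for entropy yields almost $\binom sp$ monomials, each of which is far from the span of its predecessors.

\begin{lemma}\label{lem:cube}
For $p\in\N$ and $\eps\in(0,1)$, there are $c=c(p,\eps)$ and $d_0=d_0(p,\eps)$ such that the following holds for $d\ge d_0$ and $s\ge0$. Let $Z\subset\{0,1\}^d$ have at least $2^s$ points, and let $\dim E\le s^p/p!-\eps d^p$. Then some $\x\in Z$ satisfies $\dist(\phi_p(\x),E)^2\ge cd^p$.
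\end{lemma}
\begin{proof}
Let $\x$ be uniform on $Z$, and write $\x_{<j}=(x_1,\dots,x_{j-1})$. Fix a small $\alpha\in(0,1/2)$. Let $A_j$ be the indicator that both values of $x_j$ have probability at least $\alpha$ given $\x_{<j}$. With $H_2$ the binary entropy function, the chain rule gives $\E\sum_jA_j\ge s-dH_2(\alpha)$.

Define random variables $W_S\in[0,1]$ by $W_\emptyset=1$ and
\[
W_S=A_j\min_{b\in\{0,1\}}\E[W_{S\setminus\{j\}}\mid\x_{<j},\ x_j=b],\qquad j=\min S,
\]
with $W_S=0$ when $A_j=0$. For $S=\{j_1<\dots<j_p\}$, write $S_r=\{j_{r+1},\dots,j_p\}$.

We first show that $\E W_S$ is large for many $S$. Let $D_jW=\E[W\mid\x_{\le j}]-\E[W\mid\x_{<j}]$. When $A_j=1$, we have
\[
\E[W\mid\x_{<j}]-\min_b\E[W\mid\x_{<j},x_j=b]\le\alpha^{-1}\E\big[\,|D_jW|\ \big|\ \x_{<j}\big].
\]
Since $A_{j_1},\dots,A_{j_r}$ are functions of $\x_{<j_r}$, it follows that
\[
\E[A_{j_1}\cdots A_{j_{r-1}}W_{S_{r-1}}]\ge\E[A_{j_1}\cdots A_{j_r}W_{S_r}]-\alpha^{-1}\E|D_{j_r}W_{S_r}| .
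\]
For any $W\in[0,1]$, orthogonality of martingale differences gives $\sum_j\E|D_jW|\le\sqrt d$. Chain the inequalities for $r=1,\dots,p$ and sum over $S$, summing first over $j_r$ in the $r$th error term. With Jensen's inequality, this gives
\[
\sum_{|S|=p}\E W_S\ \ge\ \E\binom{\sum_jA_j}{p}-\frac{pd^{p-1/2}}\alpha\ \ge\ \frac{(s-dH_2(\alpha)-p)_+^p}{p!}-\frac{pd^{p-1/2}}\alpha .
\]
Let $\GGG=\{S:|S|=p,\ \E W_S\ge\alpha\}$. The left side is at most $|\GGG|+\alpha d^p$. Choosing $\alpha$ small and then $d_0$ large, we get $|\GGG|\ge s^p/p!-\eps d^p/2$.

Next, order the subsets of $[d]$ so that $S'$ precedes $S$ when the largest element of their symmetric difference lies in $S$. Let $S\in\GGG$, and let $P_p$ be $x_S$ plus any linear combination of preceding monomials. For $r=p,\dots,1$, write $P_r=x_{j_r}P_{r-1}+Q_r$, where $P_{r-1}$ and $Q_r$ do not involve $x_{j_r}$. By induction, $P_r$ is $x_{j_1}\cdots x_{j_r}$ plus a combination of preceding monomials. In particular $P_{r-1}$ and $Q_r$ depend only on $\x_{<j_r}$, and $P_0=1$. Considering the two values of $x_{j_r}$,
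\[
\E[P_r^2W_{S_r}\mid\x_{<j_r}]\ \ge\ \alpha W_{S_{r-1}}\big(Q_r^2+(P_{r-1}+Q_r)^2\big)\ \ge\ \frac\alpha2P_{r-1}^2W_{S_{r-1}} .
\]
Hence $\E P_p^2\ge(\alpha/2)^p\,\E W_S\ge\beta$, where $\beta=\alpha(\alpha/2)^p$.

By Gram--Schmidt, the matrix $\Sigma=(\E x_Sx_{S'})_{S,S'\in\GGG}$ therefore has determinant at least $\beta^{|\GGG|}$. Its trace is at most $|\GGG|$, so the product of any subcollection of its eigenvalues is at most $e^{|\GGG|}$. Let $k=|\GGG|-\dim E\ge\eps d^p/2$. Projecting onto the coordinates in $\GGG$ shows that $\E\dist(\phi_p(\x),E)^2$ is at least the sum of the $k$ smallest eigenvalues of $\Sigma$. Their product is at least $(\beta/e)^{|\GGG|}$. By the arithmetic-geometric mean inequality, their sum is at least
\[
k(\beta/e)^{|\GGG|/k}\ge\frac\eps2(\beta/e)^{2/\eps}d^p.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:binary}
For $p\in\N$ and $\eps\in(0,1)$, there are $c=c(p,\eps)$ and $d_0=d_0(p,\eps)$ such that the following holds for $d\ge d_0$. Let $\x_1,\dots,\x_n$ be i.i.d.\ samples from any distribution on $\{0,1\}^d$ with min-entropy at least $s\ge0$. Let $K_{ij}=\binom{\langle\x_i,\x_j\rangle}p$ or $K_{ij}=\langle\x_i,\x_j\rangle^p$. If $n\le s^p/p!-\eps d^p$, then
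\[
\Pr[\lmin(K)<cd^p]\le\exp(-d^c).
\]
\end{theorem}
\begin{proof}
It suffices to treat the conjunction kernel. The hypotheses imply $\eps d\le s\le d$. Put $s'=s-\eps d/3$ and $N=\lfloor s^p/p!-2\eps d^p/3\rfloor$, so that $N\le(s')^p/p!-\eps d^p/3$. Let $c'$ be the constant of Lemma~\ref{lem:cube} for $\eps/3$. If $\dim E\le N$, then fewer than $2^{s'}$ points $\x$ have $\dist(\phi_p(\x),E)^2<c'd^p$. These points have total probability at most $2^{-\eps d/3}$. Thus $\phi_p(\x_i)$ is $(N,\sqrt{c'd^p},\eps d/5)$-evasive.

For large $d$, we have $\eps d^p/4\le N-n\le N\le d^p$, and so $1-n/N\ge\eps/4$. Apply Part a) of Theorem~\ref{thm:main} with $\eps/8$ in place of $\eps$, and $t=d^c$ for a small $c$.
\end{proof}

\begin{remark}
The order $d^p$ is optimal, because the diagonal entries are at most $d^p$. If $s$ coordinates are uniform bits and the others are zero, both matrices have rank at most $s^p/p!+O(s^{p-1})$. So, to first order in the sample size, independent bits are the worst case among all distributions with the same min-entropy.
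\end{remark}

\paragraph{Gaussian Kernel.} A Gaussian kernel is the $p$th power of another Gaussian kernel, for every $p$. Since Theorem~\ref{thm:poly} holds in infinite dimensions, we can apply it directly. The data need not be bounded.

\begin{theorem}\label{thm:rbf}
Let $\x_1,\dots,\x_n\in\R^d$ be independent with $\LLL(\x_i,r)\le e^{-h}$, and let $K_{ij}=\exp(-a\|\x_i-\x_j\|^2)$. For any $p\in\N$, put $\delta=\frac12\min\{1,r\sqrt{a/p}\}$ and $s=h/\log(1/\delta)$. With the constants of Theorem~\ref{thm:poly}, if $n\le(cs/p)^p$, then
\[
\Pr\big[\lmin(K)<(c\delta)^{2p}\big]\le C\exp(-s^c).
\]
\end{theorem}
\begin{proof}
Let $\phi$ be the feature map of the Gaussian kernel with parameter $a/p$, and let $\u_i=\phi(\x_i)$. Then $K_{ij}=\langle\u_i,\u_j\rangle^p$. If $\|\x-\x'\|>r$, then
\[
\|\phi(\x)-\phi(\x')\|^2>2(1-e^{-ar^2/p})\ge\min\{1,ar^2/p\}=4\delta^2 .
\]
So the preimage of a ball of radius $\delta$ has diameter at most $r$, and $\LLL(\u_i,\delta)\le e^{-h}=\delta^s$. Now use Theorem~\ref{thm:poly}.
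\end{proof}

\begin{remark}
Fix $\rho>0$, and suppose that
\begin{equation}\label{eqn:spread}
\LLL(\x_i,\rho/\sqrt a)\le\exp(-n^\rho).
\end{equation}
Taking $p=\lceil2/\rho\rceil$ gives $\lmin(K)\ge c(\rho)$ with probability $1-o(1)$. The same proof applies to the Laplacian kernel $\exp(-a\|\x-\x'\|_1)$, with $\ell_1$-balls of radius $r^2$ in place of Euclidean balls of radius $r$.
\end{remark}

\section{Application: Privately Releasing Marginals and Kernel Statistics}
A database $(X|\y)$ consists of public attributes $\x_1,\dots,\x_n$, which are the rows of $X$, and sensitive bits $\y\in\{0,1\}^n$. The adversary sees $X$ and the output of a mechanism.

\begin{definition}[Failure of Attribute Privacy, after~\cite{KRSU10}]
A mechanism allows $(\theta,\gamma)$ attribute reconstruction at $X$ if there is an adversary whose output $\hat\y$ satisfies $\Pr[d_H(\y,\hat\y)\le\theta]\ge1-\gamma$ for every $\y\in\{0,1\}^n$. It is attribute non-private for a population $\mu$ if, when the rows of $X$ are drawn independently from $\mu$, it allows $(o(n),o(1))$ reconstruction at $X$ with probability $1-o(1)$.
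\end{definition}

Here $n\to\infty$, and $d$ and $\mu$ may depend on $n$. The definition in~\cite{KRSU10,KR15} asks only for one vulnerable $X$. Ours requires the attack to succeed on a typical sample from the given population.

\paragraph{Background on the Released Statistics.} The {\em kernel sum} is $\sum_iy_i\phi(\x_i)$. For the conjunction kernel, its coordinate $S$ counts the individuals whose sensitive bit and attributes in $S$ all equal $1$. These $\binom dp$ counts are entries of the $(p+1)$-way marginal tables. Kernel ridge regression with parameter $\lambda>0$ has coefficient vector $\alpha^\star=(K+\lambda)^{-1}\y$ and fitted values $K\alpha^\star$. Each of these statistics has the form $B\y$ for a linear map $B$ determined by $X$. For the kernel sum, $B^\top B=K$.

\paragraph{Reconstruction Attack.} Algorithm~\ref{alg:attack} solves a least squares problem and rounds the solution.

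\begin{algorithm}[h]
\caption{Reconstruction from a Noisy Linear Statistic}\label{alg:attack}
\textbf{Input:} The map $B$, and the released vector $\v=B\y+\e$.
\begin{algorithmic}[1]
\STATE Compute $\z=(B^\top B)^{-1}B^\top\v$.
\STATE \textbf{Return} $\hat\y$, where $\hat y_i=1$ if $z_i\ge1/2$ and $\hat y_i=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:error}
The output of Algorithm~\ref{alg:attack} satisfies $d_H(\y,\hat\y)\le4\|\e\|^2/\lmin(B^\top B)$.
\end{lemma}
\begin{proof}
The vector $B(\z-\y)$ is the projection of $\e$ onto the range of $B$, so $\|\z-\y\|^2\le\|\e\|^2/\lmin(B^\top B)$. Each wrong bit contributes at least $1/4$ to $\|\z-\y\|^2$.
\end{proof}

\begin{proposition}\label{prop:attack}
Fix $p\in\N$ and $\eps,\rho\in(0,1)$.
\begin{enumerate}
\item[1)] Let $\mu$ be any distribution on $\{0,1\}^d$ with min-entropy $s$, and let $n\le s^p/p!-\eps d^p$. Every mechanism that releases the $\binom dp$ counts with root mean square error $o(\sqrt n)$ is attribute non-private for $\mu$.
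\item[2)] Let $\mu$ be any distribution on $\R^d$ that satisfies~\eqref{eqn:spread}. Every mechanism that releases the Gaussian kernel sum with error $o(\sqrt n)$ in $\HHH$ is attribute non-private for $\mu$. So is every mechanism that releases the fitted values of Gaussian kernel ridge regression with root mean square error $o(1/(1+\lambda))$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Part 1), $\|\e\|^2=o(nd^p)$, and $\lmin(K)\ge cd^p$ with probability $1-o(1)$ by Theorem~\ref{thm:binary}. In Part 2), $\lmin(K)\ge c$ with probability $1-o(1)$ by Theorem~\ref{thm:rbf}. For the fitted values, $B=K(K+\lambda)^{-1}$ then has smallest singular value at least $c/(c+\lambda)$. In each case Lemma~\ref{lem:error} gives $d_H(\y,\hat\y)=o(n)$.
\end{proof}

The level $\sqrt n$ is optimal. Let $\w$ have independent standard Laplace coordinates. Releasing $B(\y+\w)$ is differentially private with respect to the sensitive bits~\cite{DMNS06}, which rules out reconstruction. Its error is $O(\sqrt n)$ per count, and $O(\sqrt n)$ in $\HHH$ for the Gaussian kernel sum. The sample size in Part 1) also has the right order. For $s$ uniform bits padded with zeros, only $\binom sp$ counts can be nonzero. Gaussian noise of size $O(s^{p/2})$ then prevents reconstruction, and this is $o(\sqrt n)$ once $n/s^p\to\infty$.

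For the coefficients of kernel ridge regression, the smallest eigenvalue plays the opposite role. It bounds the error of a private mechanism, and so shows that an attack is optimal.

\begin{proposition}\label{prop:krr}
Fix $X$, and let $\bar\kappa=\tr(K)/n$.
\begin{enumerate}
\item[1)] Suppose that $\alpha^\star$ is released with root mean square error $o(1/(\bar\kappa+\lambda))$. Then, for uniformly random $\y$, an efficient adversary recovers all but $o(n)$ bits with probability $1-o(1)$.
\item[2)] There is a mechanism, differentially private with respect to the sensitive bits, that releases $\alpha^\star$ with root mean square error at most $\sqrt2/(\lmin(K)+\lambda)$ in each coordinate.
\end{enumerate}
\end{proposition}
\begin{proof}
For Part 1), let $\tilde\alpha=\alpha^\star+\e$, where $\|\e\|\le\gamma^2\sqrt n/(\bar\kappa+\lambda)$ and $\gamma=o(1)$. Let $P$ project onto the eigenvectors of $K$ with eigenvalue at most $\bar\kappa/\gamma$. Then $I-P$ has rank at most $\gamma n$. With $\mathbf 1$ the all-ones vector, the adversary rounds $\z=P(K+\lambda)\tilde\alpha+\frac12(I-P)\mathbf 1$. We have
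\[
\z-\y=P(K+\lambda)\e-(I-P)(\y-\tfrac12\mathbf 1),
\]
and so $\E\|\z-\y\|^2\le\gamma^2n+\gamma n/4=o(n)$. Markov's inequality completes the proof. For Part 2), release $(K+\lambda)^{-1}(\y+\w)$, with Laplace noise $\w$ as above. Each row of $(K+\lambda)^{-1}$ has norm at most $1/(\lmin(K)+\lambda)$.
\end{proof}

The two parts match whenever $\lmin(K)=\Omega(\bar\kappa)$. In the setting of Theorem~\ref{thm:binary}, the threshold for the polynomial kernel with constant $a,b,p$ is therefore $\Theta(1/(d^p+\lambda))$. Under~\eqref{eqn:spread}, the threshold for the Gaussian kernel is $\Theta(1/(1+\lambda))$. Part 1) concerns typical label vectors, whereas the attack of~\cite{KR15} works for all of them.

\paragraph{Note on $\ell_1$-reconstruction Attacks.} For independent attributes, De~\cite{De12} showed that linear programming also tolerates a small constant fraction of arbitrarily wrong counts. That analysis needs the range of $B$ to be an almost Euclidean section of $\ell_1$, which does not follow from an eigenvalue bound. We do not know whether an efficient attack of this kind exists under the min-entropy assumption alone.

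\end{document}
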